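# Wigner Matrices with a Direction: Bulk Statistics for Real Perturbations of Bounded Hilbert–Schmidt Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real matrices $H+B$ are studied, where $H$ is a symmetric Wigner matrix whose entries have all moments and $B$ is any deterministic real matrix of bounded Hilbert–Schmidt norm. At each bulk energy, all limits in distribution of the local eigenvalue process are determined. They are Pfaffian processes of real and complex points. The kernel depends on $B$ only through an explicit entire function $\Psi(t)=e^{-a^2t^2}\prod_c(1-\kappa_c^2t^2)$. The density found by Efetov for the orthogonal ensemble corresponds to the Gaussian factor alone, and it is the limiting density if and only if the operator norm of $B-B^T$ tends to zero. The proof reduces the problem to a circular ensemble that is solved exactly at finite size.

## I. Introduction

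The energy levels of a small disordered conductor are well described by random symmetric matrices. Hatano and Nelson [1] drew attention to systems in which hopping prefers one direction. The Hamiltonian is then real but not symmetric, and some of the levels leave the real axis in conjugate pairs.

Efetov [2] treated such systems by supersymmetry. His zero-dimensional $\sigma$-model also describes the weakly non-Hermitian matrices introduced by Fyodorov, Khoruzhenko and Sommers [3]. Let $\Delta$ be the level spacing. For the orthogonal ensemble he found that $x=2\pi\,\mathrm{Im}\,z/\Delta$ is distributed as
$$
\delta(x)\int_0^1e^{-a^2t^2}dt+\frac12\,\mathrm{erfc}\Big(\frac{|x|}{2a}\Big)\int_0^1t\sinh(|x|t)\,e^{-a^2t^2}dt, \tag{1.1}
$$
where $a$ measures the asymmetry.

For Gaussian matrices with a small Gaussian antisymmetric part, Forrester and Nagao [4] expressed all correlation functions as Pfaffians. The real eigenvalues of that ensemble were analyzed further in Ref. [5]. In the complex case, Osman [6] proved bulk universality for Wigner matrices with smooth densities and an anti-Hermitian part of norm $O(N^{-1/2})$. In these works the asymmetry is spread over many weak channels.

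A direction can also be imposed through a few strong bonds. For fixed anti-Hermitian deformations of the GUE, the correlations were found by Fyodorov and Khoruzhenko [7]. The work closest to ours is that of Fyodorov and Sommers [8], who give a supersymmetric formula for the mean density of a GOE matrix plus a fixed antisymmetric matrix of finite rank. They also observe that Eq. (1.1) emerges for many weak channels. We know of no published treatment of the higher correlations in that problem.

The purpose of this paper is to find the whole local eigenvalue process of $H+B$ in the bulk. Here $H$ is a real symmetric Wigner matrix with all moments finite, and its entries may be discrete. The real matrix $B$ is only required to have bounded Hilbert–Schmidt norm. Its rank is arbitrary, and its symmetric and antisymmetric parts need not commute. The limits form an infinite-dimensional family of Pfaffian processes, and we determine exactly when the density is given by Eq. (1.1).

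Several ideas are borrowed. Convergence of a random determinant is deduced from $L^2$ bounds on its coefficients, as in Ref. [9], and the parameters of the limit resemble those of Olshanski and Vershik [10]. Distant levels are treated as in Ref. [11]. The exact solution combines the generalized Schur decomposition [12] with the factorization property of Pólya ensembles [13]. That a small Gaussian component randomizes eigenvectors was shown by Bourgade and Yau [14]; our version uses the equipartition argument of Ref. [15]. That component is removed by moment matching [16].

Section II introduces the model and states the results. Section III studies a reduced model on the orthogonal group. Section IV identifies its zeros by means of a circular ensemble, and Section V carries the result over to Wigner matrices. Section VI contains examples. The Appendix gives an estimate of coefficients and the Jacobian.

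## II. The model and its basic properties

Let $H$ be a real symmetric $N\times N$ matrix with independent entries on and above the diagonal. The variables $\sqrt N H_{ab}$ have one fixed law for $a<b$ and another for $a=b$. Both laws are centered and have all moments, and their variances are $1$ and $2$ respectively. Let $B=B_N$ be real and deterministic, with
$$
\sup_N\|B\|_2<\infty . \tag{2.1}
$$
Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, while $\|\cdot\|$ is the operator norm. Real and imaginary parts of matrices are taken entrywise. For $E\in(-2,2)$ put
$$
\rho=\frac{\sqrt{4-E^2}}{2\pi},\qquad m=-\frac E2+i\pi\rho,\qquad \zeta=\pi\rho N(z-E). \tag{2.2}
$$

For a complex square matrix $g$ with $\Sigma=\mathrm{Re}\,gg^*>0$, define the real antisymmetric matrix $\Omega=\Sigma^{-1/2}(\mathrm{Im}\,gg^*)\Sigma^{-1/2}$. Since $1+i\Omega\ge0$, its nonzero eigenvalues are $\pm i\kappa_c$ with $1\ge\kappa_1\ge\kappa_2\ge\dots$. Set
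$$
\Psi_g(t)=\det(1+it\Omega)=\prod_c(1-\kappa_c^2t^2). \tag{2.3}
$$
These numbers give a normal form,
$$
g=\Gamma(1+iA)V_0,\qquad A=\bigoplus_c\mu_c\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus0,\qquad \kappa_c=\frac{2\mu_c}{1+\mu_c^2}, \tag{2.4}
$$
with $\Gamma$ real, $V_0$ unitary and $0\le\mu_c\le1$. To see this, choose an orthogonal $O$ with $\Omega=2OA(1-A^2)^{-1}O^T$ and put $\Gamma=\Sigma^{1/2}O(1-A^2)^{-1/2}$. Then $\Gamma(1+iA)^2\Gamma^T=gg^*$, which implies Eq. (2.4).

For our model we take $g=1+mB$ and write $\Psi_{N,E}=\Psi_g$. Explicitly,
$$
\Sigma=(B-\tfrac E2)(B-\tfrac E2)^T+\pi^2\rho^2,\qquad \Omega=\pi\rho\,\Sigma^{-1/2}(B-B^T)\Sigma^{-1/2}. \tag{2.5}
$$
By Eq. (2.1), $\sum_c\kappa_c^2$ is bounded. Hence the functions $\Psi_{N,E}$ are precompact for locally uniform convergence, and each limit has the form
$$
\Psi(t)=e^{-a^2t^2}\prod_{c\ge1}(1-\kappa_c^2t^2),\qquad 0\le\kappa_c\le1,\quad \sum_c\kappa_c^2<\infty . \tag{2.6}
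$$

Let $Y=Y_0+\sum_c\kappa_cY_c$ be a sum of independent variables, where $Y_0$ is centered Gaussian with variance $2a^2$ and each $Y_c$ has density $\frac12e^{-|y|}$. Then $\mathbb E\cosh tY=1/\Psi(t)$ for $|t|<1$. Put $\omega(y)=\mathbb P(|Y|>2y)$.

For real $\zeta$ define the column vectors
$$
\mathbf c_t=(\cos t\zeta,\,-t^{-1}\sin t\zeta)^T,\qquad \mathbf s_t=(\sin t\zeta,\,t^{-1}\cos t\zeta)^T .
$$
For $y=\mathrm{Im}\,\zeta>0$ define
$$
\mathbf c_t=(\cos t\zeta,\,i\omega(y)\cos t\bar\zeta)^T,\qquad \mathbf s_t=(\sin t\zeta,\,i\omega(y)\sin t\bar\zeta)^T .
$$
The kernel is
$$
\mathsf K(\zeta,\zeta')=\frac1\pi\int_0^1t\,\Psi(t)\big[\mathbf c_t(\zeta)\mathbf s_t(\zeta')^T-\mathbf s_t(\zeta)\mathbf c_t(\zeta')^T\big]dt+\frac{\mathrm{sgn}(\zeta-\zeta')}2\begin{pmatrix}0&0\\0&1\end{pmatrix}, \tag{2.7}
$$
where the last term is present only if both points are real.

**Theorem 1.** *For each $\Psi$ of the form (2.6) there is a unique conjugation-symmetric point process $\Pi_\Psi$ whose correlation functions, with respect to length on $\mathbb R$ and area on the upper half-plane, are $\mathrm{Pf}[\mathsf K(\zeta_i,\zeta_j)]$. Let $H$ and $B$ be as above, fix $E\in(-2,2)$, and suppose that $\Psi_{N,E}\to\Psi$ along a sequence $N\to\infty$. Then the eigenvalues of $H+B$, written in the variable $\zeta$, converge in distribution to $\Pi_\Psi$ along that sequence.*

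Convergence refers to the vague topology on $\mathbb C$. The limit has no multiple points, so by conjugation symmetry the real and the nonreal points also converge separately.

With $x=2\,\mathrm{Im}\,\zeta$, the intensity of $\Pi_\Psi$ is $\pi^{-1}[p_r\delta(x)+p_c(x)]\,dx\,d\,\mathrm{Re}\,\zeta$, where
$$
p_r=\int_0^1\Psi(t)\,dt,\qquad p_c(x)=\frac12\,\mathbb P(|Y|>|x|)\int_0^1t\sinh(|x|t)\,\Psi(t)\,dt . \tag{2.8}
$$
The total mass is one, because
$$
\int p_c\,dx=\int_0^1\Psi(t)\,(\mathbb E\cosh tY-1)\,dt=1-p_r. \tag{2.9}
$$

**Corollary 2.** *(i) In the setting of Theorem 1, the density (2.8) has Efetov's form (1.1) if and only if $\|B-B^T\|\to0$.*

*(ii) Assume only Eq. (2.1), and compute $p_r$, $p_c$ from $\Psi_{N,E}$. For bounded continuous $\varphi$, the eigenvalues $z_k$ of $H+B$ satisfy*
$$
\frac1N\,\mathbb E\sum_{z_k\in\mathbb R}\varphi(z_k,0)=\int_{-2}^2\rho\,p_r\,\varphi(E,0)\,dE+o(1),
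$$
$$
\frac1N\,\mathbb E\sum_{z_k\notin\mathbb R}\varphi(\mathrm{Re}\,z_k,N\,\mathrm{Im}\,z_k)=\int_{-2}^2\!\int\rho\,p_c(x)\,\varphi\Big(E,\frac{x}{2\pi\rho}\Big)dx\,dE+o(1).
$$

## III. The reduced model

Let $O$ be Haar distributed on $O(n)$, let $T$ be a complex matrix and let $d$ be diagonal. We study
$$
F=\det(1+nTOdO^T)=\sum_ke_k, \tag{3.1}
$$
where $e_k$ has degree $k$ in $T$. The relevant norm is $\|T\|_*=\|T\|_2+|\mathrm{tr}\,T|$. A *word* in $T$ is a nonempty product of the matrices $T,T^T,\bar T,T^*$. The trace of each word is Lipschitz in $\|\cdot\|_*$ on bounded sets.

We use the Weingarten formula [17],
$$
\mathbb E\prod_{l=1}^{2r}O_{i_lj_l}=\sum_{\mathfrak p,\mathfrak q}\mathrm{Wg}(\mathfrak p,\mathfrak q)\,\delta_{\mathfrak p}(\mathbf i)\,\delta_{\mathfrak q}(\mathbf j),
$$
where the sum is over pairings of $2r$ points. The matrix $\mathrm{Wg}$ commutes with permutations of the points. For $n\ge2r$ it acts on the pairing $\{1,2\},\{3,4\},\dots$ as $\prod_{l=1}^r(n+J_{2l-1})^{-1}$, where $J_k$ is the sum of the transpositions $(j\,k)$ with $j<k$ [18]. Expanding the inverses gives
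$$
\sum_{\mathfrak q}|\mathrm{Wg}(\mathfrak p,\mathfrak q)|\le(2/n)^r\quad(r\le n/4),\qquad n^r\,\mathrm{Wg}(\mathfrak p,\mathfrak q)=\delta_{\mathfrak{pq}}+O_r(1/n). \tag{3.2}
$$
The following lemma is proved in Appendix A.

**Lemma 3.** *For each $\tau$ there is $\varepsilon>0$ with the following property. Fix $L$, and consider pairs $(T,d)$ with $\|T\|_*\le\tau$, $\|d\|_*\le L$ and $\sum_{j>L}|d_j|^2\le\varepsilon^2$. Then $\|e_k\|_{L^2}\le C_{\tau,L}2^{-k}$ for all $k$ and $n$. For two such pairs, $\|F-F'\|_{L^2}\to0$ uniformly as $\|T-T'\|_*+\|d-d'\|_*+1/n\to0$.*

Now let $n\to\infty$. The data $n,d,T$ may be random, provided that $O$ is conditionally Haar distributed. Limits and bounds on the data are then understood in probability. Let
$$
d_j(\zeta)=\frac1{x_j-\zeta}+\frac{r_j(\zeta)}n ,
$$
where the real levels $x_j$ are ordered by modulus. The $r_j$ are analytic, $\max_j|r_j(0)|\le C$, and $\max_j|r_j(\zeta)-r_j(0)|\to0$ uniformly on discs. For $b\in\mathbb C$ we call $d$ *$b$-admissible* if

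1. the levels converge in distribution to the bulk process of the GOE with density $1/\pi$;
2. $\mathrm{tr}\,d(iy)\to b+i$ when first $n\to\infty$ and then $y\to\infty$.

Since $F$ is affine in each $d_j$, the function
$$
f_R(\zeta)=F(\zeta)\prod_{|x_j|<R}(x_j-\zeta)
$$
is analytic for $|\zeta|<R$.

**Proposition 4.** *Let $d$ be $b$-admissible. Let $T(\zeta)$ be analytic, with $\|T(\zeta)-T(0)\|_*\to0$ uniformly on discs, and let the trace of every word in $T(0)$ converge to a constant. Then the levels and the functions $f_R$ converge jointly in distribution. The limit depends only on $b$ and on these constants. If $|\det(1+(b+i)T(0))|\ge c>0$, the limit of $F$ is almost surely not identically zero.*

*Proof.* The imaginary part of condition 2 shows that, for large $y$ and then large $n$,
$$
\sum_j(x_j^2+y^2)^{-1}\le C/y \tag{3.3}
$$
with probability close to one. In particular $\sum_{|x_j|>y}x_j^{-2}\le2C/y$. Together with condition 1, this gives convergence in distribution of the vector $((x_j-i)^{-1})_j$ in $\ell^2$. Up to $o(1)$, the difference $\mathrm{tr}\,d(\zeta)-\mathrm{tr}\,d(iy)$ equals
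$$
\sum_j\frac{\zeta-iy}{(x_j-\zeta)(x_j-iy)},
$$
which is a continuous function of that vector. By condition 2, $\mathrm{tr}\,d(\zeta)$ is tight. Each of its joint limits with the levels equals $b+i$ plus the limit in probability of this sum as $y\to\infty$. It is therefore determined by $b$ and the limiting levels.

By Skorokhod representation and conditioning, we may now regard the data as deterministic. Then $d(\zeta)$ converges in $\ell^2$ and its trace converges, locally uniformly away from the limiting levels. Almost surely $\pm R$ are not among those levels. Lemma 3 bounds $\mathbb E\oint_{|\zeta|=R}|f_R|^2|d\zeta|$, so $f_R$ is tight in the open disc.

It remains to consider finitely many nonreal points $\zeta$. At each of them, Lemma 3 allows three replacements at an arbitrarily small cost in $L^2$. We keep only finitely many $e_k$. We replace $T(\zeta)$ by $T=T(0)$. We replace $d$ by the limits of its first $J$ entries plus a multiple $s/n$ of the identity, with $s$ chosen to preserve the limiting trace.

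The result is a fixed polynomial in $\mathrm{tr}\,T^l$ and in the variables $n(O^TT^lO)_{ij}$, where $l\ge1$ and $i,j\le J$. By Eq. (3.2), each joint moment of order $r$ of these variables and their conjugates converges to a polynomial in the given constants. The limit is at most $C^r(2r-1)!!$ in modulus. Such moments determine a distribution, and convergence follows.

Finally, Eq. (3.3) and condition 2 make $\|d(iy)-(b+i)/n\|_*$ small for large $y$. By Lemma 3, $F(iy)$ is then close to $\det(1+(b+i)T)$ with probability close to one. This proves the last assertion. ∎

## IV. Distribution of complex eigenvalues: circular ensemble

Let $V$ be Haar distributed on $U(n)$, and let $g$ be as in Eq. (2.3). The circular ensemble with parameter $g$ consists of the zeros, modulo $\pi$, of
$$
\Phi_g(\theta)=\det\frac{e^{-i\theta}gV-e^{i\theta}\bar g\bar V}{2i},\qquad \zeta=n\theta . \tag{4.1}
$$
By Eq. (2.4), the distribution of the zeros is unchanged when $g$ is replaced by $1+iA$.

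The matrix $VV^T$ belongs to the circular orthogonal ensemble. Thus $VV^T=Oe^{2i\Theta}O^T$, where $O$ is Haar distributed and independent of the angles $\theta_j=x_j/n\in(-\pi/2,\pi/2]$. We have $\Phi_1\propto\prod_j\sin(\theta_j-\theta)$ and
$$
\frac{\Phi_g}{\Phi_1}=\det\big(\mathrm{Re}\,g+n\,(\mathrm{Im}\,g)\,Od^0O^T\big),\qquad d^0_j=\frac1n\cot\frac{x_j-\zeta}n . \tag{4.2}
$$
The levels converge to the GOE bulk process, and $\mathbb E|\mathrm{tr}(VV^T)^k|^2\le2k$ [19]. The terms of
$$
\mathrm{tr}\,d^0(iy)-i=\frac{2i}n\sum_{k\ge1}e^{-2ky/n}\,\mathrm{tr}(VV^T)^{-k}
$$
are orthogonal by rotation invariance, so its second moment is $O(y^{-2})$. Hence $d^0$ is $0$-admissible.

For real $b$ and $T$, and $g=1+(b+i)T$, Eq. (4.2) is the function (3.1) with $d=d^0+b/n$. In the disc $|\zeta|<R$, the zeros of $f_R$ are then those of $\Phi_g$. To apply Hurwitz's theorem we must exclude a vanishing limit, also when $g$ is singular.

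**Lemma 5.** *Let $b$ be real, and let the constants in Proposition 4 come from a sequence of real deterministic matrices $T$. Then the limit of $F$ is almost surely not identically zero.*

*Proof.* By Proposition 4 we may use the circular ensemble with $g=1+(b+i)T$, and we may pass to subsequences. Here $(1+b^2)^{-1}\le\Sigma\le C$, so $\Gamma^{\pm1}$ and $\sum\mu_c^2$ are bounded. Write $g=\Gamma(g_1\oplus g_2)V_0$, where $g_1=1+iA_1$ collects the blocks with $\mu_c>1/2$. Its size $r$ may be assumed constant. Put $g'=\Gamma(1\oplus g_2)V_0$.

The norms $\|g'^{-1}\|$ and $\|g'-1\|_*$ are bounded. The identity $g'^{-1}-1=-(g'-1)+g'^{-1}(g'-1)^2$ shows that $\|g'^{-1}-1\|_*$ is bounded too. Consequently $T'=g'^{-1}\mathrm{Im}\,g'$ has bounded $\|\cdot\|_*$. Moreover $|\det g'|\ge c$, by the inequality $|\det M|^2\le\exp\mathrm{tr}(M^*M-1)$ for $M=g'^{-1}$. Now
$$
\Phi_{g'}/\Phi_1=\det g'\,\det\big(1+nT'O(d^0-i/n)O^T\big).
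$$
The last assertion of Proposition 4 applies to this determinant with $b=-i$. By Fubini's theorem there is a real $\zeta_0$ at which $|\Phi_{g'}/\Phi_1|$ is bounded away from zero in probability. It suffices to prove the same for $|\Phi_g/\Phi_{g'}|$.

At a real point, $e^{-i\theta}V_0V$ is Haar distributed. Write it as $(V_1\oplus1)\binom{V'}{V''}$, with independent Haar factors and $V_1\in U(r)$. Let the columns of $X$ be a real basis of the kernel of $\mathrm{Im}(g_2V'')$, and put $h=V'X$. Almost surely $\Phi_{g'}\ne0$, since it is a nontrivial real analytic function of $V$. Thus $h$ is $r\times r$, and we can choose $X$ so that $\mathrm{Re}\,h^*h=1$. Completing $X$ to a basis makes both matrices block triangular, and
$$
\Phi_g/\Phi_{g'}=\det\mathrm{Im}(g_1V_1h)\big/\det\mathrm{Im}(V_1h).
$$

The denominator has modulus at most one. The numerator is real analytic in $V_1$ and is not identically zero. Indeed, Eq. (2.4) for $h^*$ gives $h=V_2(1+iA')\Gamma'$. At $V_1=iV_2^{-1}$ the numerator is then $\det(1-A_1A')\det\Gamma'$, and $1-A_1A'$ is diagonal with entries $1+\mu_c\mu_c'>0$.

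So the numerator is almost surely nonzero for each $(g_1,h)$. These parameters range over a compact set. Therefore the probability that its modulus is below $\delta$ tends to zero with $\delta$, uniformly in the parameters. ∎

**Proposition 6.** *The process $\Pi_\Psi$ exists for every $\Psi$ in Eq. (2.6). In the setting of Lemma 5, if $\Psi_{1+(b+i)T}\to\Psi$, the zeros of the limiting functions $f_R$ form the process $\Pi_\Psi$.*

*Proof.* Take any sequence $g_n$ with $\Psi_{g_n}\to\Psi$. The measures $\sum_c\kappa_c^2\delta_{\kappa_c^2}$ on $[0,1]$ converge weakly, because their moments are determined by the Taylor coefficients of $\log\Psi_{g_n}$. Since $\mu^{2l}/\kappa^2$ is a continuous function of $\kappa^2$, the traces of all words in $A$ converge to limits determined by $\Psi$.

Apply Proposition 4 and Lemma 5 with $b=0$ and $T=A$. The circular ensembles then converge to a limit that depends only on $\Psi$. By conditioning, this remains true for random $g_n$, independent of $V$, with $\Psi_{g_n}\to\Psi$ in probability. It is therefore enough to compute the limit for one such sequence.

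Suppose first that $\Psi=\prod_{c=1}^M(1-\kappa_c^2t^2)$ with $0<\kappa_c<1$. For even $n$ choose
$$
g=\prod_{c=1}^M(1-v_cv_c^*)^{1/2}, \tag{4.3}
$$
where the independent vectors $v_c$ have density proportional to $(1-|v|^2)^{\ell_c}$ in the unit ball of $\mathbb C^n$, and $\ell_c=\frac n2(\kappa_c^{-1}-1)$.

The variable $|v_c|^2$ is $\mathrm{Beta}(n,\ell_c+1)$ and tends to $2\kappa_c/(1+\kappa_c)$. The $2M$ vectors $\mathrm{Re}\,v_c$, $\mathrm{Im}\,v_c$ become orthogonal, with squared lengths $|v_c|^2/2+o(1)$. The parameters of $g$ in Eq. (2.3) are thus $|v_c|^2/(2-|v_c|^2)+o(1)\to\kappa_c$, and $\Psi_g\to\Psi$.

The joint law of the zeros can be found exactly. Let $h$ be the product (4.3) in dimension two, with the exponents $\ell_c+n/2-1=n/(2\kappa_c)-1$. Let $\tanh\alpha$ be its single parameter $\kappa$. Denote by $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ the law and the expectation reweighted by $1/\cosh\alpha$. Appendix B shows that the unordered zeros have a law proportional to
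$$
\prod_{i<j}|\sin(\theta_i-\theta_j)|\prod_{\theta\text{ real}}d\theta\prod_{\mathrm{Im}\,\theta>0}2\,\omega_n(\mathrm{Im}\,\theta)\,d^2\theta,\qquad \omega_n(y)=\tilde{\mathbb P}(\alpha>2y). \tag{4.4}
$$

The substitution $\gamma=\tan\theta$ turns Eq. (4.4) into an ensemble of Borodin and Sinclair. In the variable $\theta$, their Theorem 4 [20] reads as follows. Put
$$
\epsilon f(\theta)=\frac12\int_{-\pi/2}^{\pi/2}\mathrm{sgn}(u-\theta)f(u)\,du\quad(\theta\text{ real}),\qquad \epsilon f(\theta)=i\omega_nf(\bar\theta)\quad(\mathrm{Im}\,\theta>0).
$$
Let $f_j$ run over $\cos k\theta$ and $\sin k\theta$ with $k=1,3,\dots,n-1$, and put $\mathbf f_j=(f_j,\epsilon f_j)^T$. Let
$$
\mathsf U_{jl}=\Big(\int_{\rm real}d\theta+2\int_{\mathrm{Im}\,\theta>0}d^2\theta\Big)(f_j\,\epsilon f_l-f_l\,\epsilon f_j).
$$
Then the correlation functions are Pfaffians with kernel $2\sum(\mathsf U^{-T})_{jl}\mathbf f_j(\theta)\mathbf f_l(\theta')^T$, plus the sign term of Eq. (2.7).

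For odd $k$ and real $\theta$ we have $\epsilon\cos k\theta=-k^{-1}\sin k\theta$ and $\epsilon\sin k\theta=k^{-1}\cos k\theta$. Integration over $\mathrm{Re}\,\theta$ shows that $\mathsf U$ couples only $\cos k\theta$ with $\sin k\theta$. The corresponding entry is
$$
\frac\pi k+2\pi\int_0^\infty\omega_n(y)\sinh(2ky)\,dy=\frac\pi k\,\tilde{\mathbb E}\cosh k\alpha .
$$
In the variable $\zeta$, the kernel is therefore exactly Eq. (2.7) with the replacements
$$
\int_0^1dt\to\frac2n\sum_{t=k/n},\qquad \Psi(t)\to\frac1{\tilde{\mathbb E}\cosh(tn\alpha)},\qquad \omega(y)\to\tilde{\mathbb P}(n\alpha>2y). \tag{4.5}
$$

In dimension two, $(n/2\kappa_c)^{1/2}v_c$ tends to a standard complex Gaussian vector $\xi_c$. Also
$$
hh^*=1-\sum_cv_cv_c^*+O\Big(\sum_c|v_c|^4\Big),\qquad \tanh\alpha=\frac{|\mathrm{Im}(hh^*)_{12}|}{(\det\mathrm{Re}\,hh^*)^{1/2}} .
$$
Hence $n\alpha$ tends in distribution to $|\sum_c2\kappa_c\,\mathrm{Im}(\xi_{c1}\bar\xi_{c2})|$. This is $|Y|$, because $2\,\mathrm{Im}(\xi_{c1}\bar\xi_{c2})$ is a difference of two independent standard exponential variables.

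For uniform integrability, note that $\cosh\alpha\le\mathrm{tr}\,hh^*/(2|\det h|)$ and $\|h\|\le1$. Thus $e^\alpha\le|\det h|^{-1}=\prod_c(1-|v_c|^2)^{-1/2}$. With $\beta=n/2\kappa_c$,
$$
\mathbb E(1-|v_c|^2)^{-s}=\frac{\beta(\beta+1)}{(\beta-s)(\beta-s+1)}\qquad(s<\beta).
$$
It follows that $\mathbb E\,e^{tn\alpha}$ is bounded for some $t>1$. The kernel (4.5) therefore converges to Eq. (2.7), pointwise and boundedly on bounded sets.

By Hadamard's inequality, the $k$-point functions are at most $C^kk^{k/2}$ on a bounded set. So their limits determine a point process, and the ensembles converge to it in distribution.

A general $\Psi$ is the limit of the finite products
$$
(1-a^2t^2/l)^l\prod_{c\le l}\big(1-(1-1/l)\kappa_c^2t^2\big).
$$
The corresponding variables $Y$ converge in distribution, so the kernels converge pointwise and boundedly. This constructs $\Pi_\Psi$. Taking $n=n_l$ sufficiently large gives a sequence with $\Psi_g\to\Psi$ in probability whose zeros converge to $\Pi_\Psi$. ∎

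## V. Distribution of complex eigenvalues: Wigner ensemble

We may assume that $\mathrm{tr}\,B=0$. Indeed, subtracting $N^{-1}\mathrm{tr}\,B$ moves the energy by $O(N^{-1/2})$ and changes $\Omega$ by $O(N^{-1/2})$ in Hilbert–Schmidt norm. We continue to write $E$ for the shifted energy and keep the original $\rho$ and $m$. This only adds errors $O(N^{-1/2})$ below. Passing to a subsequence, we may also assume that the traces of all words in $B$ converge.

Let $\lambda_j,u_j$ be the eigenvalues and eigenvectors of $H$. Put $G(z)=(H-z)^{-1}$ and $\langle f\rangle=N^{-1}\sum_jf(\lambda_j)$. We write $X\prec X'$ if $|X|\le N^cX'$ with probability at least $1-N^{-D}$, for all $c,D>0$ and large $N$.

The following known results are used. They are uniform on compact parts of the bulk and depend on the entry laws only through bounds on their moments.

* **(a)** [21] The distribution function of the $\lambda_j$ differs from that of the semicircle law by $O_\prec(1/N)$, uniformly. Moreover $|u_j(a)|\prec N^{-1/2}$, and $\|H\|\le3$ with probability at least $1-N^{-D}$.
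* **(b)** [22] At a fixed energy, the correlation functions of $x_j=\pi\rho N(\lambda_j-E)$ converge weakly to those of the GOE bulk process. Hence the $x_j$ converge to that process in distribution.
* **(c)** [23, Theorem 2.2] Let $A_1,\dots,A_k$ be deterministic and traceless with bounded $\|A_i\|_2$. Let $\mathrm{Re}\,z_i$ lie in the bulk and $N^{-1+c}\le\eta_0\le|\mathrm{Im}\,z_i|\le1$. With $m(z)$ the Stieltjes transform of the semicircle law,
$$\mathrm{tr}\prod_iG(z_i)A_i=\prod_im(z_i)\;\mathrm{tr}\prod_iA_i+O_\prec\big((N\eta_0)^{-1/2}\big).$$
* **(d)** [23, Theorem 2.6] For deterministic $A$ and bulk eigenvalues, $|u_i^TAu_j|\prec\|A\|_*/N$.

By (a), all entries of $G(z)$ are $\prec1$ when $\mathrm{Im}\,z\ge c/N$. By the resolvent identity, this persists when two entries of $H$ are changed by $O_\prec(N^{-1/2})$.

We first treat a Wigner matrix with a small Gaussian component,
$$
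H=\sqrt{1-\delta}\,H_0+\sqrt\delta\,W,\qquad \delta=N^{-1/4}. \tag{5.1}
$$
Here $W$ is an independent GOE matrix. The entry laws of $H_0$ may depend on $N$ but have bounded moments. Put $K=N^{1/1000}$ and $\eta=K/N$. Let the columns of $U$ be the eigenvectors with $|\lambda_j-E|\le\eta$. By (a), their number is $n=2\rho K(1+o(1))$.

**Lemma 7.** *Replacing $U$ by $UO$, with $O$ conditionally Haar distributed on $O(n)$, changes the law of the matrix (5.1) by $o(1)$ in total variation.*

*Proof.* Put $Z=\sqrt\delta H_0-\sqrt{1-\delta}\,W$. Then $H_0=\sqrt{1-\delta}\,H+\sqrt\delta Z$ and $\mathbb EZ_{ab}=\mathbb EZ_{ab}H_{ab}=0$. With $G=G(E+i\eta)$,
$$
\|U^TZU\|_2^2\le4\eta^2\sum_{a,b,c,e}Z_{ab}Z_{ce}\,\mathrm{Im}\,G_{bc}\,\mathrm{Im}\,G_{ea}.
$$
The terms with $\{a,b\}=\{c,e\}$ contribute at most $N^{1+o(1)}$ to the expected sum. In any other term, a function that is affine in $H_{ab}$ or in $H_{ce}$ gives zero expectation against $Z_{ab}Z_{ce}$. We may therefore subtract the first-order Taylor polynomial in each of these two variables in turn. The remainder is $O_\prec(N^{-2})$, so each such term has expectation at most $N^{-3+o(1)}$. Altogether $\mathbb E\|U^TZU\|_2^2\le K^2N^{-1+o(1)}$.

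Given $H_0$, the density of $H$ is proportional to $\exp[-\frac N{4\delta}\mathrm{tr}(H-\sqrt{1-\delta}H_0)^2]$. Condition also on all eigenvalues and on the eigenvectors outside the window. Let $\Lambda$ be the diagonal matrix of the eigenvalues inside. With respect to the invariant measure on frames, $U$ has density proportional to
$$
\exp\Big[\frac{N\sqrt{1-\delta}}{2\delta}\,\mathrm{tr}\,(\Lambda-E)\big(U^TH_0U-\sqrt{1-\delta}\,E\big)\Big].
$$
The Hilbert–Schmidt norms of the two factors do not depend on the frame. With probability $1-o(1)$ they are at most $CK^{3/2}/N$ and $K^2N^{-1/2}$. The exponent is then $O(K^{7/2}N^{-1/4})=o(1)$, uniformly over frames. ∎

**Lemma 8.** *The quantity $s=N^{-1}\mathrm{tr}\,G(E+iy/N)$ tends to $m$ in probability when first $N\to\infty$ and then $y\to\infty$.*

*Proof.* Put $z=E+iy/N$ and $\mathcal P=1+zs+s^2$. We have $1+zs=N^{-1}\sum H_{ab}G_{ab}$. Expand $G_{ab}\bar{\mathcal P}$ in $H_{ab}$. Its second derivative is $\prec1$, so the remainders sum to at most $N^{-1/2+o(1)}$. This gives
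$$
\mathbb E|\mathcal P|^2=-N^{-2}\,\mathbb E[\bar{\mathcal P}\,\mathrm{tr}\,G^2]-2N^{-3}\,\mathbb E[(\bar z+2\bar s)\,\mathrm{tr}\,G\bar G^2]+o(1).
$$
Now $N^{-2}|\mathrm{tr}\,G^2|\le|s|/y$, $N^{-3}|\mathrm{tr}\,G\bar G^2|\le|s|/y^2$ and $|s|^2\le C(1+|\mathcal P|)$. Hence $\mathbb E|\mathcal P|^2\le C/y+o(1)$ for large $y$. Finally $\mathcal P=(s-m(z))(s-1/m(z))$, and the imaginary part of the second factor is bounded below. ∎

Next we remove the levels outside the window. For bounded $\zeta$ define
$$
p(\lambda)=\frac{\mathbf 1_{|\lambda-E|\le\eta}}{2\rho\eta},\qquad q(\lambda)=\frac{\mathbf 1_{|\lambda-E|>\eta}}{\lambda-z}-(\mathrm{Re}\,m)\,p(\lambda),\qquad w(\lambda)=\int_\eta^1\frac{dy}{(\lambda-E)^2+y^2}.
$$
The same letters will denote $p(H),q(H),w(H)$. On $[-3,3]$ we have $p+|q|\le Cw$. By (a),
$$
\langle p\rangle=1+O_\prec(1/K),\qquad \langle q\rangle\prec1/K,\qquad \langle w\rangle\prec1. \tag{5.2}
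$$

**Lemma 9.** *For fixed $k$, $f_i\in\{p,q,\bar q,w\}$ and $A_i\in\{B,B^T\}$, simultaneously for all $\zeta$ in a fixed disc,*
$$
\mathrm{tr}\prod_{i=1}^kf_iA_i=\prod_i\langle f_i\rangle\;\mathrm{tr}\prod_iA_i+O_\prec(K^{-1/4}).
$$

*Proof.* Fix an interval $I=[E-2c,E+2c]$ in the bulk and put $\eta_0=\eta K^{-1/2}$. By (a), (c) and a net argument, the assertion holds for superpositions of the functions $(\lambda-z')^{-1}$ with $\mathrm{Re}\,z'\in I$, $\eta_0\le|\mathrm{Im}\,z'|\le1$ and total weight $O(\log N)$. The function $w$ is such a superposition.

The functions $p$ and $q-(\lambda-E-i\eta)^{-1}$ have $L^1$ norm $O(1)$ and total variation $O(1/\eta)$. They are $O(\eta)$ for $|\lambda-E|>c$. Restrict them to $|\lambda-E|\le c$ and convolve with the Poisson kernel of width $\eta_0$. This produces superpositions of the required kind. The error $e$ is $O(\eta)$ outside $I$. On $I$ it has $L^1$ norm $O(K^{-1/2}\log K)$ and variation $O(1/\eta)$. Define
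$$
[f]=\frac1N\sum_{\lambda_j\in I}|f(\lambda_j)|+\max_{\lambda_j\notin I}|f(\lambda_j)| .
$$
By (a), $[e]\prec K^{-1/2}$ and $[f_i]\prec1$.

For any functions $f,f'$ and $A\in\{B,B^T\}$,
$$
\sum_{i,j}|f(\lambda_i)|\,|f'(\lambda_j)|\,|u_i^TAu_j|^2\prec[f]\,[f'].
$$
To see this, use (d) for $A$ when both eigenvalues are in $I$, use (d) for $AA^T$ or $A^TA$ when only one is, and use $\|A\|_2\le C$ otherwise. For $k\ge2$, the trace in the lemma is at most $\prod_i\||f_i|^{1/2}A_i|f_{i+1}|^{1/2}\|_2$. So each term containing $e$ is $\prec K^{-1/2}$. For $k=1$, (d) gives $|\mathrm{tr}\,eA|\prec K^{-1/2}+\eta\sqrt N$. ∎

Put $\mathsf B=\sqrt wB\sqrt w$ and $\sigma=q/w$. Then $\|\sigma\|\le C$, and Lemma 9 with Eq. (5.2) gives
$$
\|\mathsf B\|_2\prec1,\qquad \|\mathsf B\sigma\mathsf B\|_2^2=\mathrm{tr}(wBqBwB^T\bar qB^T)\prec K^{-1/4}.
$$
Thus $(1+\mathsf B\sigma)^{-1}=(1-\mathsf B\sigma)(1-(\mathsf B\sigma)^2)^{-1}$ exists and has norm $\prec1$. The matrix $\hat B=(1+Bq)^{-1}B$ is analytic in $\zeta$ and satisfies
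$$
\sqrt w\hat B\sqrt w=\mathsf B-\mathsf B\sigma\mathsf B+(1+\mathsf B\sigma)^{-1}\mathsf B\sigma\,\mathsf B\sigma\mathsf B . \tag{5.3}
$$
The last term has trace norm $\prec K^{-1/8}$. The middle term has Hilbert–Schmidt norm $\prec K^{-1/8}$, and $\mathrm{tr}(pBqB)\prec K^{-1/4}$ by Lemma 9. Since $p\le Cw$, the matrix
$$
T(\zeta)=\frac{\pi\rho N}n\,U^T\hat BU
$$
differs from $(\pi\rho N/n)U^TBU$ by $o(1)$ in $\|\cdot\|_*$. By Lemma 9 with all $f_i=p$, the traces of words in $T(0)$ have the same limits as those in $\pi\rho B$.

Let $b=\mathrm{Re}\,m/\pi\rho$. Then
$$
G-q=\pi\rho N\,UdU^T,\qquad d_j=\frac1{x_j-\zeta}+\frac b{2\rho K}.
$$
This $d$ is $b$-admissible by (b), Lemma 8 and Eq. (5.2). From $1+BG=(1+Bq)(1+\hat B(G-q))$ we obtain
$$
\det(H+B-z)=\det(H-z)\,\det(1+Bq)\,\det(1+nTd). \tag{5.4}
$$
The middle factor does not vanish. Since $q$ is constant on the window, $\hat B$ is unchanged by $U\to UO$. That rotation turns the last factor into the function $F$ of Eq. (3.1). Finally, $1+(b+i)\pi\rho B=1+mB$. Lemma 7, Propositions 4 and 6, Lemma 5 and Hurwitz's theorem now prove Theorem 1 for the matrix (5.1).

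To remove the Gaussian component we need a bound on $\mathcal R=(H+B-z)^{-1}$. Let $\mathcal C$ be the circle $|\zeta|=R$. We claim that, for the matrix (5.1),
$$
\mathcal M:=\sup_{\mathcal C}\max_{a,b}|\mathcal R_{ab}|\le K^3\quad\text{with probability }1-o(1). \tag{5.5}
$$
By Lemma 7 we may rotate $U$. Each entry of $F\,nOdO^T(1+nTOdO^T)^{-1}$ is the change in $F$ caused by adding a matrix unit to $T$. By Lemma 3 these entries are conditionally bounded in $L^2$ on a level-free annulus about $\mathcal C$. By subharmonicity, so are their suprema on $\mathcal C$. The limit of $F$ has almost surely no zeros or poles on $\mathcal C$. Hence $\sup_{\mathcal C}\|nd(1+nTd)^{-1}\|\le K^2$ with probability $1-o(1)$.

The factorization behind Eq. (5.4) gives
$$
\mathcal R=(q+\mathcal Y-q\hat B\mathcal Y)(1-\hat Bq),\qquad \mathcal Y=\pi\rho N\,Ud(1+nTd)^{-1}U^T .
$$
On the window $w\ge c/\eta$, so $\|w^{-1/2}\mathcal Yw^{-1/2}\|\le CK^2$. With Eq. (5.3) we get $\|w^{-1/2}\mathcal Rw^{-1/2}\|\le K^2N^{o(1)}$. Since $w_{aa}\prec1$ by (a), Eq. (5.5) follows.

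*Proof of Theorem 1.* For an arbitrary real symmetric $H$ define
$$
\mathcal Q=\oint_{\mathcal C}\sum_{a,b}\big|\mathcal R_{ab}/K^4\big|^{\nu}\,|d\zeta|,\quad \nu=4000,\qquad\qquad P_l=\sum_{|\zeta_k|<R}\zeta_k^{\,l},
$$
where $\zeta_k$ are the rescaled eigenvalues of $H+B$. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty]$. For a smooth bounded $\varphi$ with bounded derivatives, put $\mathcal F(H)=\chi(\mathcal Q)\,\varphi(P_0,\dots,P_L)$.

Since $|\partial_\zeta\mathcal R_{ab}|\le C\mathcal M^2$, the largest entry exceeds $\mathcal M/2$ on an arc of length $c/\mathcal M$, provided $\mathcal M\ge1$. So $\mathcal Q\le2$ implies $\mathcal M^{\nu-1}\le CK^{4\nu}$, and hence $\mathcal M\le K^5$.

Let $\partial$ be the derivative in one entry $H_{ab}=H_{ba}$. The entries of $\partial^k\mathcal R$ are $O(\mathcal M^{k+1})$. Hölder's inequality and $N^{2/\nu}\le K$ then give $|\partial^k\mathcal Q|\le CK^{7k}$ where $\mathcal Q\le2$. By the argument principle,
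$$
\partial P_l=-\frac l{2\pi i}\oint_{\mathcal C}\zeta^{l-1}\,\frac{\mathcal R_{ab}+\mathcal R_{ba}}{1+\delta_{ab}}\,d\zeta .
$$
Thus $\mathcal F$ is smooth, and $|\partial^k\mathcal F|\le CK^{7k}$ for $k\le5$ at every symmetric matrix.

Let $\xi$ be the off-diagonal variable of the given Wigner matrix. For $H_0$ keep the diagonal law. Off the diagonal take $\xi$ with probability $1-\delta$. With probability $\delta$ take a two-point variable with mean zero, variance one and third moment
$$
\delta^{-1}\big[(1-\delta)^{-3/2}-(1-\delta)\big]\,\mathbb E\xi^3=O(1).
$$
The normalized off-diagonal entries of the matrix (5.1) then have the same first three moments as $\xi$, and the fourth differs by $O(\delta)$. On the diagonal the first two moments agree.

Replacing the entries one at a time and using Taylor's formula changes $\mathbb E\mathcal F$ by at most $CK^{35}(\delta+N^{-1/2})=o(1)$. By Eq. (5.5), $\chi(\mathcal Q)=1$ with probability $1-o(1)$ for the matrix (5.1). The choice $\varphi=1$ shows that $\mathbb E\chi(\mathcal Q)\to1$ for the given matrix as well. The power sums $P_l$ therefore have the same limiting joint law in both ensembles.

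On the set $P_0\le L$, the configuration in the disc is a continuous function of $P_0,\dots,P_L$. As $L$ and $R$ are arbitrary, the theorem follows. ∎

*Proof of Corollary 2.* (i) By Eq. (2.5), $\|\Omega\|$ is comparable to $\|B-B^T\|$, and it tends to $\kappa_1$. If $\kappa_1=0$, Eq. (2.8) is Eq. (1.1). If $\kappa_1>0$, symmetry gives $\mathbb P(|Y|>x)\ge\frac12e^{-x/\kappa_1}$. Then $p_c(x)\ge c\,e^{-x/\kappa_1}$ for $x\ge1$, whereas Eq. (1.1) has a Gaussian tail.

(ii) The matrices $\Omega$ are locally Lipschitz in $E$ in Hilbert–Schmidt norm, uniformly in $N$. We may thus pass to a subsequence along which $\Psi_{N,E}$ converges for every $E\in(-2,2)$. The right-hand sides then converge, by Eq. (2.9) and Scheffé's lemma.

Let $\varphi\ge0$ have compact support in $(-2,2)\times\mathbb R$. Take a continuous, compactly supported $\psi\ge0$ with integral one. Uniformly in $z$,
$$
\varphi(\mathrm{Re}\,z,N\,\mathrm{Im}\,z)=N\int\pi\rho\,\psi(\mathrm{Re}\,\zeta)\,\varphi(E,\mathrm{Im}\,\zeta/\pi\rho)\,dE+o(1).
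$$
Sum over the real or over the nonreal eigenvalues, and apply Theorem 1 and Fatou's lemma. This gives both formulas as lower bounds. The two left-hand measures have total mass one, and by Eq. (2.9) so do the two right-hand measures. The lower bounds therefore imply weak convergence. ∎

## VI. Discussion

Theorem 1 replaces the single parameter $a$ of the zero-dimensional theory by the function $\Psi$. For antisymmetric $B$ with eigenvalues $\pm i\beta_c$, Eq. (2.5) gives
$$
\kappa_c=\frac{2\pi\rho}{\beta_c+1/\beta_c}.
$$
The same combinations $\beta_c+1/\beta_c$ appear in Ref. [8], and for Gaussian $H$ and antisymmetric $B$ of finite rank the mean density should be credited to that work. Taking $E=0$ shows that every function (2.6) occurs.

By conditioning, Theorem 1 also holds for random $B$ independent of $H$, if $\|B\|_2$ is tight and $\Psi_{N,E}\to\Psi$ in probability. This includes the weakly asymmetric Gaussian matrices of Refs. [2,4].

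The simplest example outside Eq. (1.1) is obtained by adding a constant $\beta$ to the single entry $H_{12}$. Then
$$
\kappa^2=\frac{\pi^2\rho^2\beta^2}{1+\pi^2\rho^2\beta^2},\qquad p_c(x)=\frac12\,e^{-|x|/\kappa}\int_0^1t\,(1-\kappa^2t^2)\sinh(|x|t)\,dt .
$$

Another example is closer to directed hopping. Let $B_0$ be symmetric with bounded Hilbert–Schmidt norm, let $P$ project on a set of sites, and take $B=e^{\phi P}B_0e^{-\phi P}$. This describes a chaotic cavity closed into a ring by additional bonds, with an imaginary flux $\phi$ through the ring. Let $\mathcal T_c$ be the squared singular values of $P\mathcal S(1-P)$, where $\mathcal S=(1+\bar mB_0)^{-1}(1+mB_0)$ is unitary.

By Eq. (2.4), the matrix $\bar g^{-1}g=e^{\phi P}\mathcal Se^{-\phi P}$ has singular values $e^{\pm\alpha_c}$ with $\tanh\alpha_c=\kappa_c$. The cosine–sine decomposition of $\mathcal S$ gives $\cosh2\alpha_c=1-\mathcal T_c+\mathcal T_c\cosh2\phi$, that is,
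$$
\kappa_c^2=\frac{\mathcal T_c\sinh^2\phi}{1+\mathcal T_c\sinh^2\phi}. \tag{6.1}
$$
This holds at every fixed flux. If, after $N\to\infty$, we let $\phi\to0$ with $\phi^2\sum_c\mathcal T_c\to a^2$, we return to Eq. (1.1). Physically $\sum_c\mathcal T_c$ is the conductance. With $\phi=hL$ and the Einstein relation, this value of $a^2$ corresponds to Efetov's $2\pi D_0h^2/\Delta$.

Our results concern mean-field disorder, the bulk of the spectrum and perturbations obeying Eq. (2.1). At a fixed energy we have proved convergence in distribution, and convergence of the mean density only after integration over the energy. The lattice Hamiltonian with a purely diagonal random potential and the higher-dimensional $\sigma$-models of Ref. [2] are not covered.

## VII. Appendix

### A. Coefficients of the determinant (reduced model)

We prove Lemma 3. Regard $\Lambda^kT$ as $T^{\otimes k}$ multiplied by the antisymmetrizer. Then
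$$
e_k=n^k\,\mathrm{tr}\big[(\Lambda^kT)\,O^{\otimes k}(\Lambda^kd)(O^T)^{\otimes k}\big].
$$
Let $\mathrm{tr}_l$ be the partial trace over $l$ tensor factors, and put $a_k(T)=\max_l\|\mathrm{tr}_l\Lambda^kT\|_2$.

In the Weingarten expansion of $\mathbb E|e_k|^2$, a pairing of $4k$ points contracts $\Lambda^kT$ with its conjugate. The contraction vanishes if it joins two row indices, or two column indices, of the same factor. Otherwise it is a scalar product of two partial traces with permuted indices, and so is at most $a_k(T)^2$. The same holds for $d$. There are at most $(4k)^{2k}$ pairings. For $k\le n/8$, Eq. (3.2) gives
$$
\|e_k\|_{L^2}\le(8k)^k\,a_k(T)\,a_k(d). \tag{A1}
$$
For $k>n/8$ the same bound follows from $|e_k|\le n^k\|\Lambda^kT\|_2\|\Lambda^kd\|_2$.

The partial traces have the generating function
$$
\sum_{k\ge j}\binom kj s^k\,\mathrm{tr}_{k-j}\Lambda^kT=\Lambda^j(sT)\cdot\det(1+sT)\,\Lambda^j(1+sT)^{-1}. \tag{A2}
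$$
For diagonal $T$, both sides act on the basis vector labelled by a $j$-element set $S$ as multiplication by $\prod_{i\in S}sT_{ii}\prod_{i\notin S}(1+sT_{ii})$. The general case follows by conjugation and continuity.

Take $|s|=\sqrt k/\tau$ and $j\le k$. We have $\|\Lambda^j(sT)\|_2^2\le\det(1+|s|^2T^*T)\le e^k$. The operator norm of the other factor is the product of the $n-j$ largest singular values of $M=1+sT$. Its square is at most $\exp(j+\mathrm{tr}(M^*M-1))\le e^{4k}$. Cauchy's estimate yields
$$
a_k(T)\le(13\tau/\sqrt k)^k .
$$

For $d$, the squared Hilbert–Schmidt norm of Eq. (A2) is at most
$$
\prod_i\big(|1+sd_i|^2+|sd_i|^2\big)\le\exp\big(C_L|s|+2\varepsilon^2|s|^2\big),
$$
because $|\sum_{i>L}d_i|\le L+L^2$. Taking $|s|=\sqrt k/\varepsilon$ gives $a_k(d)\le C_{L,\varepsilon}(3\varepsilon/\sqrt k)^k$. With $\varepsilon=1/(700\tau)$, Eq. (A1) proves the first assertion.

For fixed $k$, Eq. (3.2) shows that $\mathbb E\,e_k\bar e_k'$ equals, up to $O(1/n)$, a fixed polynomial in the traces of mixed words in $T,T'$ and in $d,d'$. Hence
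$$
\|e_k-e_k'\|_{L^2}^2\le C_k\big(\|T-T'\|_*+\|d-d'\|_*+1/n\big).
$$
The second assertion now follows from the first. ∎

### B. Jacobian and joint density (circular ensemble)

We derive Eq. (4.4). Let $\nu_s$ be the law of $gV$ in dimension $s$, with $g$ given by Eq. (4.3) and the exponents $\ell_c$ held fixed. It is a multiplicative convolution of measures invariant under left and right unitary multiplication. Reweighting it by $|\det|^{2j}$ raises each $\ell_c$ by $j$.

We temporarily include one more factor, with density proportional to $|\det g|^{2\ell_0}e^{-\ell_0\mathrm{tr}\,g^*g}$. Then $\nu_n$ has a density $f$. From now on $g$ denotes a matrix with law $\nu_n$.

Write $g$ as a unitary matrix times an upper triangular matrix $\Delta$ with positive diagonal. Let $\Delta_b$, $1\le b\le n/2$, be the $2\times2$ diagonal blocks, and put $h_b=V_b\Delta_b$ with independent Haar $V_b\in U(2)$. We claim that the $h_b$ are independent, with laws proportional to
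$$
|\det h|^{2(n-2b)}\,\nu_2(dh). \tag{B1}
$$

For the additional factor this follows from the Jacobian $\prod_j\Delta_{jj}^{2(n-j)+1}$ of the triangular decomposition.

For a factor with $\Delta^*\Delta=1-vv^*$, write $v=(v',(1-|v'|^2)^{1/2}v'')$ with $v'\in\mathbb C^2$. The vectors $v'$ and $v''$ are independent, with exponents $\ell+n-2$ and $\ell$. The first block of $1-vv^*$ is $1-v'v'^*$, and its Schur complement is $1-v''v''^*$. Induction proves the claim for this factor.

For a product, unitary invariance shows that $\Delta$ is the product of the independent triangular factors. Their diagonal blocks multiply, which proves Eq. (B1) in general.

Let $\hat f(h_1,\dots,h_{n/2})$ be the integral of $f$ over block upper triangular matrices with the given diagonal blocks. The same Jacobian shows that the $h_b$ have joint density proportional to $\hat f\prod_b|\det h_b|^{2(n-2b)}$. Comparison with Eq. (B1) gives
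$$
\hat f\,\prod_bdh_b\ \propto\ \prod_b\nu_2(dh_b). \tag{B2}
$$

Next apply the generalized real Schur decomposition [12] to the pair $\mathrm{Re}\,g,\mathrm{Im}\,g$. Almost surely the zeros are distinct. Each ordered splitting of them into conjugation-invariant pairs gives a representation $g=O_1\Delta O_2$. Here $O_1,O_2$ are real orthogonal, and $\Delta$ is now complex and block upper triangular. The representation is unique up to block diagonal orthogonal factors. For the $b$-th pair, the numbers $e^{2i\theta}$ are the eigenvalues of $\bar h_b^{-1}h_b$, where $h_b$ is the $b$-th diagonal block.

We have $O_1^T\,dg\,O_2^T=d\Delta+X_1\Delta+\Delta X_2$ with real antisymmetric $X_1,X_2$. For $b'>b$, its $(b',b)$ block is $(X_1)_{b'b}h_b+h_{b'}(X_2)_{b'b}$, plus terms involving blocks of $X_1,X_2$ farther from the diagonal. The Jacobian is thus a constant times
$$
\prod_{b<b'}\big|\det(h_b^T\otimes\bar h_{b'}-\bar h_b^T\otimes h_{b'})\big|\ \propto\ \prod_b|\det h_b|^{n-2}\prod_{b<b'}\ \prod_{i\in b,\,j\in b'}|\sin(\theta_i-\theta_j)|. \tag{B3}
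$$
Here we used that the product of the two numbers $e^{2i\theta}$ in a block has modulus one.

By Eqs. (B2) and (B3), apart from the sine factors the blocks are independent, with law proportional to $|\det h|^{n-2}\nu_2(dh)$. This is the two-dimensional model with exponents $\ell_c+n/2-1$.

It remains to find the zeros of one block, given $\alpha$. By Eq. (2.4), $\bar h^{-1}h=V^T(1-iA)^{-1}(1+iA)V$ with Haar $V\in U(2)$. Its trace is $\cosh\alpha\;\mathrm{tr}\,VV^T$ and its determinant is $(\det V)^2$.

Write $V=e^{i\vartheta}V'$ with $V'\in SU(2)$. Then $\vartheta$ is uniform, and $u=\frac12\mathrm{tr}\,V'V'^T$ is independent of it and uniform on $[-1,1]$. The zeros satisfy
$$
\theta_1+\theta_2=2\vartheta,\qquad \cos(\theta_1-\theta_2)=u\cosh\alpha .
$$
Up to a common constant, their law is
$$
\frac{|\sin(\theta_1-\theta_2)|}{\cosh\alpha}\,d\theta_1d\theta_2\quad\text{for a real pair},\qquad
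\frac{|\sin(\theta-\bar\theta)|}{\cosh\alpha}\,\mathbf 1_{\alpha>2\,\mathrm{Im}\,\theta}\;2\,d^2\theta\quad\text{for a conjugate pair}.
$$
Averaging over $\alpha$ and multiplying by the sine factors in Eq. (B3) gives Eq. (4.4).

Finally let $\ell_0\to\infty$ at fixed $n$. The additional factor tends to a Haar unitary matrix, so the law of the zeros converges weakly. The weights $\omega_n\le1$ converge almost everywhere, so the unnormalized measures (4.4) converge on compact sets to a nonzero measure. Testing against a compactly supported function shows that the normalizing constants have a finite positive limit. Hence Eq. (4.4) holds without the additional factor. ∎
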